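# A short proof of the strength of the extended graph formulation for the graph partition problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chopra and Shim proved that their extended graph formulation of the graph partition problem projects onto the Chopra-Rao formulation augmented by the generalized arc inequalities, and that both formulations are tight on a tree. We give a short, self-contained proof of these results for every number $k\ge 2$ of subsets and every graph without isolated nodes (a condition needed to define the projection). The earlier proof lifts a fractional point by a multi-stage exchange procedure. We instead normalize an arbitrary valid inequality for a single edge. The sign of its right-hand side then determines whether it follows from the generalized arc inequalities or from one edge inequality, and each case is a one-line estimate.

**Keywords:** integer programming; extended formulation; graph partition problem; generalized arc inequalities; valid inequalities

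## 1 Introduction

Let $G=(V,E)$ be a graph with edge weights, let $k\ge 2$, and let $K=\{1,\dots,k\}$. The graph partition problem asks for a division of $V$ into $k$ labeled, possibly empty, subsets such that the edges joining different subsets have the least total weight. We identify a partition with a coloring $\pi:V\to K$. In its incidence vector $(x^\pi,y^\pi)$, the entry $x^\pi_{vt}$ is 1 if $\pi(v)=t$, the entry $y^\pi_{uw}$ is 1 if $\pi(u)=\pi(w)$, and all other entries are 0. The convex hull of the incidence vectors is denoted by $P1(G,k)$.

Following Chopra and Shim [3], let $LQ1(G,k)$ be the set of solutions of

$$(x,y)\ge 0, \tag{1}$$

$$\sum_{t\in K}x_{vt}=1\qquad\text{for } v\in V, \tag{2}$$

$$x_{ut}+x_{wt}-y_{uw}\le 1\qquad\text{for } uw\in E,\ t\in K, \tag{3}$$

$$\pm\sum_{t\in S}(x_{ut}-x_{wt})+y_{uw}\le 1\qquad\text{for } uw\in E,\ S\subsetneq K. \tag{4}$$

Constraints (3) are the *edge inequalities* and constraints (4) are the *generalized arc inequalities*, whose discovery is credited in [3] to Dabeen Lee. Keeping only the sets with $|S|=1$ gives the formulation of Chopra and Rao [2]. It does not matter whether $S=\emptyset$ is admitted, since its inequality $y_{uw}\le1$ is the average of the two inequalities for any other $S$.

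Chopra and Shim [3] also introduced a polynomial size relaxation $ELP1(G,k)$, which we recall in Section 2. Their main result is that, for a graph without isolated nodes, $ELP1(G,k)$ projects exactly onto $LQ1(G,k)$, and that both polytopes are integral when $G$ is a tree. Most of their work goes into lifting a point of $LQ1(G,k)$, one edge at a time. They use a formula for $k=2$ and a three-step exchange procedure for $k\ge3$ and $y_{uw}=0$. They reduce the case $y_{uw}>0$ to the case $y_{uw}=0$ by subtracting a diagonal, rescaling, and repairing the edge inequalities.

The lifting problem has been studied in another language. It asks which values the trace of a non-negative matrix can take when its row sums and column sums are given probability vectors $p$ and $q$. The largest trace, $\sum_t\min\{p_t,q_t\}$, is attained by the classical maximal coupling (see Lindvall [7]). Lang, Sontag and Vijayaraghavan [6] prove the corresponding equivalence of LP relaxations for uniform metric labeling. Papadatos [8, Lemma 3.1] showed that trace zero is attainable exactly when $p_t+q_t\le1$ for all $t$, by applying exchanges to a matrix of minimum trace. Safak [9, Theorem 1] determined the smallest trace in general by an exchange algorithm. Producing a matrix of largest trace and one of smallest trace, and interpolating between them, is the shortest route to the lift that we can assemble from earlier work.

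In this paper, we avoid producing any matrix. We check directly that a point satisfying (1)-(4) on one edge satisfies every inequality valid for the partitions of that edge. The argument needs no exchanges, extremal couplings or interpolation, and it treats all $k$ and all values of $y_{uw}$ together. It establishes the existence of the lift, which is what the theorem asserts, but it does not give a combinatorial lifting algorithm.

Our contribution is this argument, the proof of Lemma 3, which we have not seen elsewhere. The results themselves belong to [3]. The normalization we use is the familiar row and column reduction of the Hungarian method [5]. For trees we replace the dynamic program of [3] by a standard support argument. We rely on only two outside facts (see Schrijver [10]): a polytope is the convex hull of its extreme points, and it contains every point that satisfies all of its valid linear inequalities.

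Section 2 defines the extended graph formulation. Section 3 proves that it is tight on a tree. Section 4 proves that it projects onto $LQ1(G,k)$ and concludes that $LQ1(G,k)$ is tight on a tree as well.

## 2 The extended graph formulation

The extended graph has a node $(u,i)$ for each $u\in V$ and $i\in K$, and an edge joining $(u,i)$ to $(w,j)$ for each $uw\in E$ and $i,j\in K$. We write the variable of this edge as $z_{uw}(i,j)$, or equivalently as $z_{wu}(j,i)$. The polytope $ELP1(G,k)$ is defined by

$$z\ge0, \tag{5}$$

$$\sum_{i,j\in K}z_{uw}(i,j)=1\qquad\text{for } uw\in E, \tag{6}$$

$$\sum_{j\in K}z_{uv}(i,j)=\sum_{j\in K}z_{uw}(i,j)\qquad\text{for } uv,uw\in E,\ i\in K. \tag{7}$$

Let $EP1(G,k)$ be the convex hull of its integer points. The linear map $Proj(z)=(x,y)$ is given, for each edge $uw$, by

$$x_{ui}=\sum_{j\in K}z_{uw}(i,j),\qquad x_{wj}=\sum_{i\in K}z_{uw}(i,j),\qquad y_{uw}=\sum_{t\in K}z_{uw}(t,t). \tag{8}$$

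By (7), all edges at a node give the same values to its $x$-variables.

Since (8) does not define $x$ at an isolated node, we assume throughout that $G$ has none, as is implicit in [3]. If such a node is present, one can keep its $x$-variables subject to (1) and (2). This multiplies each polytope by a simplex and does not affect the results.

For a coloring $\pi$, let $z^\pi_{uw}(i,j)$ be 1 if $(i,j)=(\pi(u),\pi(w))$ and 0 otherwise. Then $z^\pi\in ELP1(G,k)$ and $Proj(z^\pi)=(x^\pi,y^\pi)$.

## 3 On a tree, every extreme point is a coloring

In this section, we prove Theorem 4 of [3]. The statement is also known as the exactness of the local polytope of a tree-structured graphical model (Wainwright and Jordan [11, Proposition 4.1]). The proof combines the backtrack-free search of Freuder [4] with the support argument commonly used for Birkhoff's theorem [1].

**Theorem 1.** *Let $k\ge2$ and let $G$ be a tree with at least one edge. Then every extreme point of $ELP1(G,k)$ is $z^\pi$ for some coloring $\pi$. In particular, $ELP1(G,k)=EP1(G,k)$.*

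*Proof.* Let $z$ be an extreme point and let $(x,y)=Proj(z)$. Root the tree at a node $v$. By (6) and (8), we can choose a color $\pi(v)$ with $x_{v,\pi(v)}>0$. Now proceed away from the root. If $x_{u,\pi(u)}>0$ and $w$ is a child of $u$, then by (8) we can choose $\pi(w)$ with $z_{uw}(\pi(u),\pi(w))>0$. Then $x_{w,\pi(w)}>0$, again by (8), so the process continues until every node is colored.

Every edge joins a parent to a child, so $z$ is positive wherever $z^\pi$ is positive. Hence, for small $\varepsilon>0$, the point $z'=z+\varepsilon(z-z^\pi)$ satisfies (5)-(7). Since $z=(z'+\varepsilon z^\pi)/(1+\varepsilon)$ is extreme, $z=z^\pi$. $\square$

## 4 On any graph, the two formulations are equivalent

In this section, we prove the following theorem. It comprises Theorems 3, 5 and 7 and Section 4.1 of [3].

**Theorem 2.** *Let $k\ge2$ and let $G$ be a graph without isolated nodes. Then $Proj(ELP1(G,k))=LQ1(G,k)$.*

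### 4.1 A single edge

Let $e_1,\dots,e_k$ be the unit vectors of $\mathbb R^k$. Let $\delta_{ij}$ be 1 if $i=j$ and 0 otherwise. The partition polytope of a single edge $uw$ is

$$T=\operatorname{conv}\{(e_i,e_j,\delta_{ij}): i,j\in K\},$$

where the three components are $x_u=(x_{ut})_{t\in K}$, $x_w=(x_{wt})_{t\in K}$ and $y_{uw}$.

**Lemma 3.** *For $k\ge 2$, we have $LQ1(uw,k)=T$.*

*Proof.* Each point $(e_i,e_j,\delta_{ij})$ satisfies (1) and (2). It satisfies (3) because $\delta_{it}+\delta_{jt}=2$ forces $\delta_{ij}=1$. It satisfies (4) because the sum in (4) lies in $[-1,1]$ and vanishes when $i=j$. Thus $T\subseteq LQ1(uw,k)$.

Conversely, let $(p,q,y)\in LQ1(uw,k)$. The set $S=\{t:p_t>q_t\}$ is a proper subset of $K$ by (2). As in [3, Proposition 8], its inequality (4) gives

$$0\le y\le 1-\sum_{t\in S}(p_t-q_t)=\sum_{t\in K}\min\{p_t,q_t\}\le1. \tag{9}$$

Take any inequality valid for $T$, that is, any $a,b\in\mathbb R^k$ and $c,d\in\mathbb R$ with

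$$a_i+b_j+c\,\delta_{ij}\ge d\qquad\text{for all } i,j\in K. \tag{10}$$

It suffices to show that $a\cdot p+b\cdot q+cy\ge d$. By (2), subtracting one constant from $d$ and from every entry of $a$ changes neither this claim nor (10). The same holds for $b$. We may therefore assume that $a,b\ge0$ and that $a_r=b_s=0$ for some $r,s\in K$.

*Case $d\le0$.* Let $h=\min_t(a_t+b_t)\ge0$. Taking $i=j$ in (10) gives $h+c\ge d$. By (9),

$$a\cdot p+b\cdot q+cy\ \ge\ h\sum_{t\in K}\min\{p_t,q_t\}+cy\ \ge\ (h+c)\,y\ \ge\ dy\ \ge\ d.$$

*Case $d>0$.* Taking $(i,j)=(r,s)$ in (10) gives $r=s$ and $c\ge d$. For $t\ne r$, the pairs $(t,r)$ and $(r,t)$ then give $a_t\ge d$ and $b_t\ge d$. By (2) and the edge inequality (3) for the color $r$,

$$a\cdot p+b\cdot q+cy\ \ge\ d(1-p_r)+d(1-q_r)+dy\ \ge\ d. \qquad\square$$

### 4.2 A general graph

*Proof of Theorem 2.* For one edge $uw$, conditions (5), (6) and (8) say exactly that the numbers $z_{uw}(i,j)$ are the weights of a convex combination

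$$(x_u,x_w,y_{uw})=\sum_{i,j\in K}z_{uw}(i,j)\,(e_i,e_j,\delta_{ij}).$$

Different edges have disjoint sets of $z$-variables. Moreover, (7) holds automatically once (8) holds on every edge, since both sides of (7) then equal $x_{ui}$. Hence $(x,y)\in Proj(ELP1(G,k))$ if and only if $(x_u,x_w,y_{uw})\in T$ for every edge $uw$. By Lemma 3, and because every node lies on an edge, this holds if and only if $(x,y)$ satisfies (1)-(4). $\square$

**Corollary 4.** *Let $k\ge2$ and let $G$ be a tree with at least one edge. Then $LQ1(G,k)=P1(G,k)$.*

*Proof.* By Theorem 1, $ELP1(G,k)$ is the convex hull of the points $z^\pi$. Its projection is therefore the convex hull of the points $(x^\pi,y^\pi)$, which is $P1(G,k)$. By Theorem 2, the same projection is $LQ1(G,k)$. $\square$
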